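# A Product Formula for Rounded Sums of Independent Counts and the Widths at Which It Holds

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts are often released only after rounding. For a count $Y$ and its proxy $U=h[Y/h]$, Rivera, Cortés-Cubero, Almodóvar-Rivera and Rolke wrote the probability generating function, mean and variance of $U$ as oscillating sums over roots of unity. We determine the widths at which this generating function factors completely for every total of independent measurements with values in $\{0,\dots,m\}$. Whatever the number and the laws of the measurements, $U/h$ is distributed exactly as a sum of independent Bernoulli variables if $h$ is a multiple of $\operatorname{lcm}(1,\dots,m)$. At every other real width it can fail even to be unimodal. For log-concave measurements, every integer width at least as large as their range works, and one term of the oscillating sum locates each factor. The mean and variance become sums of non-negative terms, which gives sharp cumulant inequalities and tail bounds.

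## 1 Introduction

The effect of rounding on moments has been studied since Sheppard (1898). Janson (2006) gave Fourier expansions for rounded continuous variables, and explicit error bounds for Sheppard's corrections appear in arXiv:2612.12961. This paper concerns rounded counts.

Let $Y=X_1+\dots+X_n$ be the total of $n$ independent non-negative integer measurements, with probability generating function (pgf) $G_Y$. For a width $h\ge1$, put
$$U=h[Y/h],\qquad [x]=\lfloor x+1/2\rfloor .$$
When $h=n$, this is the total reconstructed from a rounded average. For integer $h$, let $W_h(z)=1+z+\dots+z^{h-1}$ and $\omega=e^{2\pi i/h}$. The main theorem of Rivera et al. (2021) can be written as
$$G_U(s)=\sum_{j=0}^{h-1}T(s/\omega^j),\qquad T(z)=\frac1h\,z^{1-\lceil h/2\rceil}\,W_h(z)\,G_Y(z).\tag{1}$$
They obtain $\operatorname{E}(U)$ and $\operatorname{Var}(U)$ by differentiation. Janson (2025) gives general formulas of this kind for the characteristic function and moments of a rounded lattice variable. These identities do not use independence, and their oscillating terms conceal the shape of the law of $U$.

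More is known for special measurements. Ghosh, Liggett and Pemantle (2017, Proposition 4.2) proved that if the $X_i$ are Bernoulli and $h$ is an integer, then $\lfloor Y/h\rfloor$ is again a sum of independent Bernoulli variables. The underlying interlacing property is also in Fisk (2006, Theorem 7.65). Athanasiadis and Wagner (2024) extended it to all Pólya frequency sequences. Results of Jochemko (2018) and Zhang (2020) cover measurements uniform on $h$ consecutive values, and Zhang allows one further log-concave summand of range less than $2h$. For arbitrary bounded measurements, Daskalakis et al. (2013) describe the law of $Y$ approximately, in total variation.

We give an exact result for arbitrary measurements in $\{0,\dots,m\}$. The sum (1) always factors into real linear factors in $s^h$ if and only if $\operatorname{lcm}(1,\dots,m)$ divides $h$. Nothing is assumed about the zeros of $G_Y$, and the law of $Y$ may have gaps and many modes. Sufficiency for $m=1$ is the theorem of Ghosh, Liggett and Pemantle, and for $m=2$ it follows from their theorem and the Hermite–Biehler theorem. To our knowledge the result is new for every $m\ge3$.

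Section 2 states the product formula, its consequences for moments, and the Poisson and binomial cases. Section 3 gives two applications, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2 Factorization of the Proxy Random Variable $U$

For $P(z)=\sum_y p_yz^y$, an integer width $h$ and $t\in\mathbb Z$, define the *section*
$$P_t(s)=\sum_{k\in\mathbb Z}p_{t+kh}\,s^k .$$
The following restatement of (1) is our starting point.

**Lemma 1.** *For integer $h$, the pgf of $\lfloor Y/h\rfloor$ is $(W_hG_Y)_{h-1}$, and the pgf of $U/h$ is $(hT)_0$.*

Write $L_m=\operatorname{lcm}(1,\dots,m)$. Our main result is the following.

**Theorem 1.** *Let $m\ge1$ be an integer and $h\ge1$ a real number. The following are equivalent.*

1. *$h$ is an integer multiple of $L_m$.*
2. *For every $n$ and all independent $X_1,\dots,X_n$ with values in $\{0,\dots,m\}$, there are finitely many numbers $1\ge\beta_1\ge\beta_2\ge\dots\ge0$ such that*
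$$G_U(s)=\prod_k\bigl(1-\beta_k+\beta_ks^h\bigr).\tag{2}$$
3. *For every $n$ and all such $X_1,\dots,X_n$, the law of $U/h$ is unimodal.*

Formula (2) says that $U/h$ is distributed as a sum of independent Bernoulli$(\beta_k)$ variables. The measurements need not be identically distributed. Constants are allowed as measurements, so the same conclusion holds for rounding down or up.

Divisibility can be replaced by a condition on shape. Call a non-negative sequence *log-concave* if its support is an interval and $a_i^2\ge a_{i-1}a_{i+1}$ for all $i$. The *range* of a variable is the difference between its largest and smallest values.

**Theorem 2.** *Let $h\ge2$ be an integer, and let $X_1,\dots,X_n$ be independent and log-concave, each of range at most $h$. Then (2) holds, and $T(z)\ne0$ for $z\neq0$ with $|\arg z|\le\pi/h$. For $x>0$, let $\Theta(x)$ be the argument of $T(xe^{i\pi/h})$, continued from the value $0$ on the positive axis. If $0<\beta_k<1$ and $x_k=(1/\beta_k-1)^{1/h}$, then*
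$$\Bigl|\Theta(x_k)-\bigl(k-\tfrac12\bigr)\pi\Bigr|\le\frac\pi2-\frac\pi h .\tag{3}$$

Thus the term $j=0$ of (1) locates every factor. For $h=2$, (3) is an equation.

The bound $h$ on the range cannot be raised to $2h$. A suitably placed uniform law on $2h+1$ points gives $U/h$ three probabilities proportional to $\lfloor (h+1)/2\rfloor$, $h$ and $\lceil (h+1)/2\rceil$. The resulting quadratic has no real zero.

For a fixed law that is regular at its endpoints, neither divisibility nor log-concavity is needed.

**Corollary 1.** *Let the $X_i$ be independent with a common law on $\{0,\dots,m\}$ that gives positive mass to $0$, $1$, $m-1$ and $m$. There is an $h_0$, depending only on this law, such that (2) holds for all integers $h\ge h_0$ and all $n$.*

Turning to moments, we also allow unbounded counts.

**Theorem 3.** *Fix an integer $h$. Let $Y$ be a limit in distribution of totals for which (2) holds, for example those in Theorem 1 or 2. Then*
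$$G_U(s)=e^{\gamma(s^h-1)}\prod_{k\ge1}\bigl(1-\beta_k+\beta_ks^h\bigr)\tag{4}$$
*for some $\gamma\ge0$ and a non-increasing summable sequence $\beta_k\in[0,1]$. Consequently,*
$$\operatorname{E}(U)=h\Bigl(\gamma+\sum_k\beta_k\Bigr),\qquad \operatorname{Var}(U)=h^2\Bigl(\gamma+\sum_k\beta_k(1-\beta_k)\Bigr).$$
*The variance $v=\operatorname{Var}(U)$ and the cumulants $\kappa_3,\kappa_4$ of $U$ satisfy*
$$v\le h\operatorname{E}(U),\qquad |\kappa_3|\le hv,\qquad -\tfrac12h^2v\le\kappa_4\le h^2v,\tag{5}$$
*with best possible constants. For real $t$,*
$$\log \operatorname{E}e^{t(U-\operatorname{E}U)}\le \frac{v}{h^2}\bigl(e^{h|t|}-1-h|t|\bigr).\tag{6}$$

### 2.1 Poisson Case

**Corollary 2.** *(a) If $Y$ is compound Poisson with jumps in $\{1,\dots,m\}$ and $L_m$ divides $h$, then (4) holds.*

*(b) If $Y\sim\mathrm{Poisson}(\theta)$ with $\theta>0$, and $h\ge2$ is an integer, then (4) holds with $\gamma=0$ and $\beta_k=1/(1+x_k^h)$, where $x_k>0$ and*
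$$\bigl|\theta x_k\sin(\pi/h)-(k-\tfrac12)\pi\bigr|<\pi .$$

The existence of the product in (b) already follows from the Bernoulli case. Theorem 2 supplies the location of its factors.

### 2.2 Binomial Case

Suppose each measurement counts the successes among $m$ trials, and the rounded average is reported.

**Corollary 3.** *Let $h=n\ge2$, and let the $X_i$ be independent with values in $\{0,\dots,m\}$. Assume one of the following: the $X_i$ are binomial; they are log-concave and $m\le n$; or $L_m$ divides $n$. Then $U/n$ is distributed as a sum of $m$ independent Bernoulli variables, and*
$$\operatorname{Var}(U)\le \operatorname{E}(U)\bigl(n-\operatorname{E}(U)/m\bigr).$$

The first case is covered by Ghosh, Liggett and Pemantle. The last allows any dependence among the trials within a measurement.

## 3 Applications

### 3.1 Exact tests from a rounded total

A common exact test rejects the values of $U$ with the smallest null probabilities. Under (2), the law of $U/h$ is log-concave, so the acceptance region consists of consecutive multiples of $h$. Every mode of $U$ is within $h$ of its mean (Darroch, 1964).

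For independent scores on the scale $0,\dots,4$, we have $L_4=12$. These conclusions therefore hold for every null hypothesis when the total is rounded to the nearest dozen. When it is rounded to the nearest ten, the acceptance region can have gaps.

### 3.2 Excess deaths

Rivera et al. (2021) compare deaths in two periods of 42 days through $D=U_2-U_1$, using independent Poisson totals. Since $L_3=6$ divides 42, Corollary 2 also covers compound Poisson totals in which one event causes up to three deaths. For independent totals of this kind, (6) and Chernoff's bound give
$$\Pr\bigl(|D-\operatorname{E}D|\ge x\bigr)\le2\exp\Bigl(-\frac{x^2}{2\operatorname{Var}(D)+28x}\Bigr),\qquad x>0 .$$

## 4 Discussion

Formula (1) holds for every count. No factorization can hold in that generality, because $U=Y$ whenever $Y$ is supported on the multiples of $h$. For totals of independent measurements in $\{0,\dots,m\}$, Theorem 1 settles every $m$ and every real width.

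Three questions remain open. First, the necessity in Theorem 1 uses many measurements at a fixed width, so under the extra constraint $h=n$ we prove only sufficiency. Second, the largest range allowed in Theorem 2 lies between $h$ and $2h-1$. Third, we have no analogue of (3) for the arbitrary laws of Theorem 1.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The coefficient of $z^y$ in $W_hG_Y$ is $\Pr(y-h<Y\le y)$. Take $y=kh+h-1$ for the first claim and $y=kh+\lceil h/2\rceil-1$ for the second. ∎

### A.2 Proof of Theorem 1

We first reduce to two-valued measurements. We then write the pgf as a sum of real-rooted terms and control the cancellation among them by counting lattice points in three-dimensional boxes. Four lemmas prepare the argument.

#### A.2.1 Sums of real-rooted polynomials

Let $\mathcal R$ be the set of Laurent polynomials $f(s)=cs^j\prod_i(s+\xi_i)$ with $c>0$, $j\in\mathbb Z$ and all $\xi_i>0$. A polynomial pgf lies in $\mathcal R$ exactly when it is a product of Bernoulli pgfs. For $r>0$, put
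$$N(f,r)=j+\#\{i:\xi_i\le r\}.$$
This is additive over products, and $f(-r)$ has sign $(-1)^{N(f,r)}$ when it is non-zero.

We call $r$ *generic* if $-r$ is not a zero of any non-zero Laurent polynomial occurring in the argument at hand. This excludes finitely many $r$. Since $N$ is right-continuous in $r$, inequalities between its values need only be checked at generic $r$.

We use the following theorem of Chudnovsky and Seymour (2007, Section 3).

**(CS)** *For $f_1,\dots,f_l\in\mathcal R$, the following are equivalent:*

- *every positive combination of two of them is in $\mathcal R$;*
- *$|N(f_i,r)-N(f_j,r)|\le1$ for all $i,j$ and $r>0$;*
- *every non-zero non-negative combination of them is in $\mathcal R$.*

When these conditions hold, such a combination $f$ satisfies
$$\min_iN(f_i,r)\le N(f,r)\le\max_iN(f_i,r).\tag{7}$$
Indeed, (CS) applies to the family with $f$ adjoined, so $N(f,r)$ is within one of each $N(f_i,r)$. If the latter are all equal, the sign of $f(-r)$ at generic $r$ gives (7).

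The next lemma allows the values of $N$ to differ by up to three. Its inequality is modelled on the coefficient condition of Hutchinson (1923).

**Lemma 2.** *Let $f=\sum_\alpha f_\alpha$ be a finite non-empty sum of members of $\mathcal R$, and put*
$$b_k(r)=\sum_{\alpha:\,N(f_\alpha,r)=k}|f_\alpha(-r)|.$$
*Suppose that, for all but finitely many $r>0$, the support of $k\mapsto b_k(r)$ is an interval of at most four integers and $b_k^2\ge4b_{k-1}b_{k+1}$ for all $k$. Then $f\in\mathcal R$.*

*Proof.* Removing a common factor of the $f_\alpha$ only rescales and shifts the sequence $b(r)$ at generic $r$. We may therefore assume that $b(r)\neq0$ for every $r>0$, and that $f$ is a polynomial of degree $D\ge2$ with $f(0)>0$.

Each $b_k$ is continuous, since a term changes class only where it vanishes. Hence three properties extend to every $r$: the support has diameter at most three, $b_k^2\ge4b_{k-1}b_{k+1}$, and $b_kb_{k+1}\ge b_{k-1}b_{k+2}$. So the support is always an interval.

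For $1\le k<D$, let $H_k=\sum_{j>k}b_j-\sum_{j<k}b_j$. The term $b_0$ dominates as $r\to0$, and $b_D$ dominates as $r\to\infty$. Thus $H_k$ starts negative and has a smallest zero $r_k$. We have $b_k(r_k)>0$, because the support is an interval. Since $H_{k+1}=H_k-b_k-b_{k+1}$, it follows that $r_1<\dots<r_{D-1}$.

We claim that $(-1)^kf(-r_k)\ge0$. This is clear if both sums in $H_k(r_k)$ vanish. Otherwise, by symmetry, suppose the support lies in $\{k-1,\dots,k+2\}$. Then $b_{k-1}=b_{k+1}+b_{k+2}$, so $b_k^2\ge4b_{k+1}^2$ and
$$(-1)^kf(-r_k)=b_k-b_{k-1}-b_{k+1}+b_{k+2}=b_k-2b_{k+1}\ge0 .$$
The claim also holds for $r_0=0$ and for a large $r_D$.

Choose $g$ of degree at most $D$ with $g(-r_k)=(-1)^k$ for $0\le k\le D$. For $\varepsilon>0$, the polynomial $f+\varepsilon g$ has $D$ real zeros. Let $\varepsilon\to0$. ∎

#### A.2.2 Interlacing and folds

Let $P\ne0$ be a Laurent polynomial with non-negative coefficients. Its sections satisfy $P_{t-h}=sP_t$, and $P(z)=\sum_t z^tP_t(z^h)$ when $t$ runs over any $h$ consecutive integers.

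Call $P$ *$h$-interlacing* if its non-zero sections lie in $\mathcal R$ and, for each $r$, the values $N(P_t,r)$ of these sections are non-increasing in $t$. Let $\tau=\tau(P,r)$ be the least $t$ with $P_t\ne0$ and $N(P_t,r)\le0$. Then every non-zero section satisfies
$$N(P_t,r)=-\lfloor (t-\tau)/h\rfloor .\tag{8}$$
For generic $r$, define the *fold* of $P$ by
$$\widehat P(t)=P_t(-r)\quad(\tau\le t<\tau+h),\qquad \widehat P(t)=0\quad\text{otherwise}.$$
The fold is non-negative. It is positive exactly where $P_t\neq0$ and $N(P_t,r)=0$.

Monomials are $h$-interlacing. If $P$ is $h$-interlacing, then $z^cP(z^a)$ is $ah$-interlacing, and its fold is that of $P$ carried over by $t\mapsto c+at$.

The next lemma is in Zhang (2020) for the multiplier $W_h$. Our proof uses the standard variation-diminishing argument for log-concave kernels (Karlin, 1968).

**Lemma 3.** *Let $P$ be $h$-interlacing, and let $A(z)=\sum_{i=0}^ha_iz^i\neq0$ have log-concave coefficients. Then $AP$ is $h$-interlacing, and its fold is supported in $[\tau,\tau+2h)$, where $\tau=\tau(P,r)$.*

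*Proof.* Put $Q=AP$, so that $Q_t=\sum_ia_iP_{t-i}$. By (8) and (CS), every non-zero $Q_t$ is in $\mathcal R$.

Fix a generic $r$ and let $\tau\le t<\tau+h$. By (7), a non-zero $Q_t$ has $N(Q_t,r)=0$ or $1$, according as $Q_t(-r)$ is positive or negative. Write $Q_t(-r)=S_t^+-S_t^-$, where
$$S_t^+=\sum_{\tau\le y<\tau+h}a_{t-y}|P_y(-r)|,\qquad S_t^-=\sum_{\tau-h\le y'<\tau}a_{t-y'}|P_{y'}(-r)| .$$
For $t<u$ and $y'<y$, log-concavity gives $a_{t-y}a_{u-y'}\le a_{t-y'}a_{u-y}$. Hence $S_t^+S_u^-\le S_t^-S_u^+$, which rules out $Q_t(-r)>0>Q_u(-r)$.

So $N(Q_t,r)$ is non-increasing on $[\tau,\tau+h)$, with values in $\{0,1\}$. Both claims now follow from $Q_{t-h}=sQ_t$. ∎

In particular, multiplication by $W_h$ or by a member of $\mathcal R$ preserves $h$-interlacing.

For non-zero non-negative sequences, write $u\preceq v$ if $u(x)v(y)\ge u(y)v(x)$ whenever $x<y$. This is the likelihood ratio order, and it is transitive. A sequence $u$ is log-concave exactly when $u\preceq u(\cdot-1)$.

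**Lemma 4.** *Let $E=1$ or $E=W_h$, and let $f,g\in\mathcal R$. For generic $r$, the fold $\widehat{Ef}$ is log-concave. If $N(f,\cdot)\le N(g,\cdot)$ everywhere, then $\widehat{Ef}\preceq\widehat{Eg}$.*

*Proof.* Let $P$ be $h$-interlacing with a log-concave fold. For $0\le c\le1$, let $v_c$ be the fold of $(1-c+cz)P$. We first show that
$$v_c\preceq v_{c'}\qquad(c<c').\tag{9}$$
Translate so that $\tau(P,r)=0$, and put $e(t)=P_t(-r)$. Then $e(-1)=-re(h-1)\le0$ and $e(h)=-e(0)/r\le0$. By (7), $v_c$ vanishes outside $[0,h]$. On $[0,h]$ it is the positive part of
$$\tilde v_c(t)=(1-c)e(t)+ce(t-1).$$
For $0\le x<y\le h$,
$$\tilde v_c(x)\tilde v_{c'}(y)-\tilde v_c(y)\tilde v_{c'}(x)=(c'-c)\bigl(e(x)e(y-1)-e(x-1)e(y)\bigr).$$
This is non-negative by log-concavity if $0<x<y<h$. If exactly one of $x=0$ and $y=h$ holds, it is non-negative by the signs of the terms. If both hold, it is zero.

To pass to positive parts, we may assume $v_c(y)v_{c'}(x)>0$. Then $\tilde v_c(x)\tilde v_{c'}(y)>0$. Also $\tilde v_c(x)\ge0$: this is clear for $x>0$, and for $x=0$ we have $\tilde v_c(0)\ge\tilde v_{c'}(0)>0$. So both factors are positive, which proves (9).

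By (9), $v_c\preceq v_1=v_0(\cdot-1)\preceq v_c(\cdot-1)$, so $v_c$ is log-concave. The fold of $E$ is the indicator of an interval, so the first claim follows by induction on the linear factors of $f$.

For the second claim, multiply $f$ and $g$ by a common power of $z$ and normalize them. We can then write $f=\prod_{i\le J}(1-c_i+c_iz)$ and $g=\prod_{i\le J}(1-c_i'+c_i'z)$, with both parameter sequences non-increasing in $[0,1]$. Since $N(f,r)=\#\{i:c_i\ge1/(1+r)\}$, the hypothesis gives $c_i\le c_i'$. Change one factor at a time and apply (9). ∎

#### A.2.3 Lattice points in a box

Let $a_1,a_2,a_3$ divide $h$. A *box* is a product $I_1\times I_2\times I_3$, where $I_i$ is a non-empty integer progression with step $a_i$ and at most $h/a_i$ terms. Let $\nu(y)$ count its points with coordinate sum $y$. Its *centre* $\mu$ is the average of the smallest and largest coordinate sums.

**Lemma 5.** *Let $a_1,a_2,a_3$ be pairwise coprime with product $h$. Suppose that, in increasing order, they either equal $2,3,5$ or are at least $5,7,12$. If $y$ is an integer with $|y-\mu|\le h/10$, then*
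$$\nu(y)\ge2\nu(y-h)+2\nu(y+h).\tag{10}$$

*Proof.* Translate so that $I_i=\{0,a_i,\dots,\ell_i\}$, and put $\lambda_i=\ell_i+a_i\le h$. Relabel so that $\lambda=\lambda_3$ is the smallest $\lambda_i$. Set
$$A=a_1+a_2+a_3,\qquad \sigma=\lambda_1+\lambda_2+\lambda_3-2h,\qquad \delta=y-\mu .$$
Then $\mu=h+(\sigma-A)/2$. We may assume that the right side of (10) is positive, so $\mu+|\delta|\ge h$. Hence
$$A-h/5\le\sigma\le\lambda\le(2h+\sigma)/3 .\tag{11}$$

*Case 1: $\lambda>h/5$.* Let $R(u)$ be the coefficient of $z^u$ in $\prod_i(1-z^{a_i})^{-1}$. For $u\ge0$, partial fractions give $R(u)=q(u)+\eta(u)$ (Beck and Robins, 2007, Chapter 1), where
$$q(u)=\frac{(u+A/2)^2}{2h}-\frac{\sum_i a_i^2}{24h},\qquad \eta(u)=\sum_{i=1}^3\frac1{a_i}\sum_{\zeta^{a_i}=1,\ \zeta\ne1}\frac{\zeta^{-u}}{\prod_{j\ne i}(1-\zeta^{a_j})}.$$
Cauchy–Schwarz and the identity $\sum_{\zeta^a=1,\,\zeta\neq1}|1-\zeta|^{-2}=(a^2-1)/12$ give $|\eta|\le\varepsilon$ with $\varepsilon=A/12$.

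For the triple $2,3,5$, the three terms of $\eta$ take values in $\{\pm\frac18\}$, $\{\frac19,-\frac29\}$ and $\{\frac25,0,-\frac15\}$. There we use the smaller value $\varepsilon=229/360$. In either case, $R(u)\le q(u)+\varepsilon$ also holds for $u<0$, where $R(u)=0$.

A union bound and the symmetry of the box give
$$\nu(y)\ge R(y)-\sum_iR(y-\lambda_i),\qquad \nu(y-h)\le R(y-h),\qquad \nu(y+h)\le R(2\mu-y-h).$$
Substitute the estimates for $R$. The term $-\sum_i a_i^2/(24h)$ in $q$ makes a positive net contribution, which we discard. This leaves
$$\nu(y)-2\nu(y-h)-2\nu(y+h)\ge\frac1h\Bigl(\frac{(2h+\sigma)^2}{4}-\frac12\sum_i\lambda_i^2-\frac{\sigma^2}{2}-3\delta^2\Bigr)-8\varepsilon .$$
Since $\lambda_1,\lambda_2\le h$, we have $\lambda_1^2+\lambda_2^2\le h^2+(h+\sigma-\lambda)^2$. The right side is therefore at least $\Psi/h-8\varepsilon$, where
$$\Psi(\lambda,\sigma)=h\lambda-\lambda^2+\sigma\lambda-\tfrac34\sigma^2-\tfrac3{100}h^2 .$$
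This function is concave, so it suffices to evaluate it at the vertices of a polygon containing $(\lambda,\sigma)$.

For the large triples, (11) places $(\lambda,\sigma)/h$ in the quadrilateral with vertices $(\frac15,-\frac15)$, $(\frac15,\frac15)$, $(1,1)$ and $(\frac35,-\frac15)$. There $\Psi/h^2$ equals $0.06$, $0.14$, $0.22$ and $0.06$. Also $A/h\le2/35$, so $8\varepsilon\le4h/105<0.06h$.

For $2,3,5$, we have $h=30$ and $\sigma\ge4$. Moreover $\lambda\ge8$, because $\lambda>6$ is a multiple of some $a_i$. The vertices are $(8,4)$, $(8,8)$, $(30,30)$ and $(\frac{64}3,4)$, where $\Psi$ equals $169$, $165$, $198$ and $231\frac29$. Finally, $165/30>229/45=8\varepsilon$.

*Case 2: $\lambda\le h/5$, large triples.* We prove (10) separately for the points with each fixed third coordinate $x_3$. Since $\ell_1+\ell_2<2h$, at most one of the two terms on the right is then non-zero. After reflecting the box, assume it is the first, and put $t=y-h-x_3\ge0$.

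From $h+t\le\mu+h/10$ and $\ell_3<h/5$, we get $\ell_1+\ell_2\ge2t+8h/5$. Hence $t<h/5$, and $j=\lfloor t/(a_1a_2)\rfloor$ satisfies $j<a_3/5$.

Among the points with a given value of $x_1+x_2$, the coordinate $x_1$ runs through one residue class modulo $a_1a_2$. So $x_1+x_2=t$ has at most $j+1$ solutions. For $x_1+x_2=h+t$, the admissible interval for $x_1$ is $[h+t-\ell_2,\ell_1]$, of length at least $t+3h/5$. It contains at least $j+\lfloor3a_3/5\rfloor$ solutions. This is at least $2j+2$, because $3a_3/5>j+2a_3/5\ge j+2$.

*Case 3: $\lambda\le6$, triple $2,3,5$.* By (11), $4\le\sigma\le\lambda\le6$. Thus $\mu\le28$ and $\lambda_1,\lambda_2\ge28$. Only one of $\nu(y\pm30)$ is non-zero, and by reflection we assume it is $\nu(y-30)$. As $y\le31$ and $\nu(1)=0$, we have $y=30$, and the right side of (10) equals $2$. The box contains the following two points with sum $30$:

- $(12,18,0)$ and $(18,12,0)$, if $a_3=5$;
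- $(10,20,0)$ and $(20,10,0)$, if $a_3=3$;
- $(15,15,0)$ and $(18,10,2)$, if $a_3=2$, labelling so that $a_1=3$. ∎

#### A.2.4 Statement 1 implies statement 2

**Step 1: reductions.** For integer $h$, we have $[Y/h]=\lfloor(Y+\lfloor h/2\rfloor)/h\rfloor$. Constants may be added as measurements, so it suffices to show that the pgf of $\lfloor Y/h\rfloor$ is in $\mathcal R$.

By Lemmas 1 and 3, if $Z$ has its pgf in $\mathcal R$, then so does $\lfloor Z/K\rfloor$ for every integer $K\ge1$. Since $\lfloor Y/(KL_m)\rfloor=\lfloor\lfloor Y/L_m\rfloor/K\rfloor$, we may take $h=L_m$.

It is also enough to treat measurements with at most two values. To see this, induct on the number of measurements with more than two values, and let $X_1$ be one of them. Let $f_x$ be the pgf of $\lfloor Y/h\rfloor$ given $X_1=x$. A positive combination of $f_x$ and $f_{x'}$ is proportional to the pgf obtained by making $X_1$ two-valued, so it lies in $\mathcal R$ by induction. By (CS), $\sum_x\Pr(X_1=x)f_x\in\mathcal R$.

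Group the two-valued measurements by the difference $d$ of their values. It remains to show that every section of
$$P(z)=W_h(z)\prod_{d=1}^mF_d(z^d),\qquad F_d\in\mathcal R,$$
lies in $\mathcal R$. These sections are non-zero because of the factor $W_h$.

**Step 2: $m\le4$.** Put $A=F_3(z^3)$ and $B=W_h(z)F_1(z)F_2(z^2)F_4(z^4)$, omitting factors with $d>m$. Both are $h$-interlacing. For $B$, start with the largest $d$ and alternate Lemma 3 with the substitution $z\mapsto z^2$.

Now $P_t=\sum_xA_xB_{t-x}$, where $x$ runs over the residues modulo $h$. Given $r$, choose the representatives $x$ in $[\tau(A,r),\tau(A,r)+h)$. By (8), $N$ takes at most two consecutive values on the non-zero terms. So $P_t\in\mathcal R$ by (CS). This last argument is the convolution lemma for interlacing sequences (Brändén, 2015, Lemma 7.8.3).

**Step 3: three groups of differences.** Let $m\ge5$. Since $L_5=L_6$ and $L_9=L_{10}$, we may omit $m=5$ and $m=9$. We partition $\{1,\dots,m\}$ into sets $D_1,D_2,D_3$ so that each $d\in D_i$ divides a number $a_i$, which in turn divides $h$. Put
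$$\Delta_i=\sum_{d\in D_i}(a_i-d),\qquad \Delta=\Delta_1+\Delta_2+\Delta_3 .$$
In the table, $D_3$ consists of all the remaining integers, including $1$.

| $m$ | $h$ | $(a_1,a_2,a_3)$ | $D_1$ | $D_2$ | $\Delta$ |
|---|---|---|---|---|---|
| 6 | 60 | $(10,6,4)$ | $\{5\}$ | $\{3,6\}$ | 13 |
| 7 | 420 | $(7,5,12)$ | $\{7\}$ | $\{5\}$ | 44 |
| 8 | 840 | $(7,5,24)$ | $\{7\}$ | $\{5\}$ | 120 |
| 10 | 2520 | $(14,10,72)$ | $\{7\}$ | $\{5,10\}$ | 483 |
| $\ge11$ | $L_m$ | $(p,q,h/(pq))$ | $\{p\}$ | $\{q\}$ | $<mh/(pq)$ |

In the last row, $p>q$ are the two largest primes not exceeding $m$. For $m\ge11$ there are at least two primes in $(m/2,m]$ (Ramanujan, 1919). Hence every other $d\le m$ is coprime to $pq$, and $pq>11m/2$.

In every row, (10) holds for all boxes with $|y-\mu|\le h/10$. For $m=7$, $m=8$ and $m\ge11$, this is Lemma 5. For $m=6$ and $m=10$, translate the lowest corner of the box to the origin. If $y$ is then odd, all three counts vanish. If it is even, divide everything by two and apply Lemma 5.

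It follows that (10) holds whenever $|y-\mu|\le\Delta/2$. Indeed, $\Delta\le h/5$ except when $m=6$. In that case $\mu$ is an integer, so $|y-\mu|\le13/2$ implies $|y-\mu|\le6=h/10$.

**Step 4: decomposition.** Put $H_1=F_1W_{a_3}$ and $H_d(z)=F_d(z^d)$ for $d\ge2$. Then $P=W_{h/a_3}(z^{a_3})\prod_dH_d$. For $d\in D_i$, Lemma 3 shows that $H_d$ is $a_i$-interlacing. Let $H_{d,j}$ denote its sections at width $a_i$, so that
$$H_d(z)=\sum_jz^jH_{d,j}(z^{a_i}).$$
Here $j$ runs over the members of $\{0,d,\dots,a_i-d\}$ with $H_{d,j}\ne0$.

Expanding the product gives $P=\sum_{\mathbf j}Q_1^{\mathbf j}Q_2^{\mathbf j}Q_3^{\mathbf j}$, where $\mathbf j=(j_d)_{d\le m}$ and
$$Q_i^{\mathbf j}(z)=E_i(z^{a_i})\prod_{d\in D_i}z^{j_d}H_{d,j_d}(z^{a_i}),\qquad E_1=E_2=1,\quad E_3=W_{h/a_3}.$$
Each $Q_i^{\mathbf j}$ is $h$-interlacing. Fix a generic $r$, and let $u_i^{\mathbf j}$ be its fold. By Lemma 4 at width $h/a_i$, this fold is log-concave along a progression with step $a_i$ and at most $h/a_i$ terms. It vanishes elsewhere.

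The section $P_t$ is a sum of terms
$$s^k\,(Q_1^{\mathbf j})_{x_1}(Q_2^{\mathbf j})_{x_2}(Q_3^{\mathbf j})_{x_3},\qquad x_1+x_2+x_3=t+kh .$$
Each term depends only on $\mathbf j$ and the residues of the $x_i$ modulo $h$. Take the non-zero terms as the $f_\alpha$ of Lemma 2. If each $x_i$ is chosen in the support of $u_i^{\mathbf j}$, the term has $N=k$. Therefore
$$b_k(r)=r^k\rho(t+kh),\qquad \rho=\sum_{\mathbf j}u_1^{\mathbf j}*u_2^{\mathbf j}*u_3^{\mathbf j},\tag{12}$$
where $*$ denotes convolution.

**Step 5: comparison of two terms.** Fix $i,\mathbf j,\mathbf j'$, and write $u=u_i^{\mathbf j}$ and $u'=u_i^{\mathbf j'}$. For $d\in D_i$, let $e_d\in[0,a_i-d]$ be the residue of $j_d-j_d'$ modulo $a_i$. Put $e=\sum_{d\in D_i}e_d\le\Delta_i$.

The factor $z^{j}H_{d,j}(z^{a_i})$ depends only on $j$ modulo $a_i$, so we may replace $j_d$ by $j_d'+e_d$. Interlacing gives $N(H_{d,j_d'+e_d},\cdot)\le N(H_{d,j_d'},\cdot)$. Lemma 4 now yields
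$$u\preceq u'(\cdot-e).\tag{13}$$

For $c\in\mathbb Z$, put $w(x)=u(x)u'(c-x)$. By log-concavity, a non-empty level set $\{w>\eta\}$ with $\eta\ge0$ is a progression with step $a_i$ and at most $h/a_i$ terms. We claim that its endpoints $x_-\le x_+$ satisfy
$$|x_-+x_+-c|\le\Delta_i .\tag{14}$$
Put $x=c+e-x_+$. If $x<x_+$, then (13) gives
$$w(x)=u(x)u'(x_+-e)\ge u(x_+)u'(x-e)=w(x_+),$$
so $x\ge x_-$. If $x\ge x_+$, the inequality $x\ge x_-$ is immediate. Thus $x_-+x_+\le c+e$. Interchanging $\mathbf j$ and $\mathbf j'$ replaces $w(x)$ by $w(c-x)$ and gives the other half of (14).

**Step 6: conclusion.** Fix an integer $c$. By (12),
$$\rho(y)\rho(c-y)=\sum_{\mathbf j,\mathbf j'}\ \sum_{c_1+c_2+c_3=c}\ \sum_{x_1+x_2+x_3=y}\ \prod_{i=1}^3u_i^{\mathbf j}(x_i)\,u_i^{\mathbf j'}(c_i-x_i).$$
Write each of the three factors, as a function of $x_i$, as a positive combination of indicators of its level sets. By (14), we obtain finitely many boxes $B$, with centres within $\Delta/2$ of $c/2$, and weights $\alpha_B>0$ such that
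$$\rho(y)\rho(c-y)=\sum_B\alpha_B\,\nu_B(y)\qquad\text{for all }y\in\mathbb Z.\tag{15}$$
This has three consequences.

(a) Taking $c=2y$ and applying (10) to each box gives $\rho(y)^2\ge4\rho(y-h)\rho(y+h)$.

(b) Suppose $\rho(y)\rho(y')>0$. For $c=y+y'$, some box has a point with sum $y$, and such a sum is within $3h/2$ of the centre. Hence $|y-y'|\le3h+\Delta<4h$.

(c) Suppose $\rho(y-h)\rho(y+2h)>0$. For $c=2y+h$, some box has centre at least $y$ and contains a point with sum $y-h$. Remove upper faces one at a time until this point is the top corner. Each removal lowers the centre by $a_i/2\le h/10$, so some intermediate box has centre within $h/10$ of $y$. By (10), it contains a point with sum $y$. Then (15) gives $\rho(y)\rho(y+h)>0$.

By (12) and (a)–(c), the hypotheses of Lemma 2 hold at every generic $r$. Hence $P_t\in\mathcal R$, which proves statement 2.

#### A.2.5 The remaining implications

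A sum of independent Bernoulli variables is log-concave, so statement 2 implies statement 3.

Suppose statement 1 fails. Then $\xi=h/d$ is not an integer for some $d\le m$. We use the imbalance between cells that Tang and Tang (2023) observed for $\lfloor2X/3\rfloor$. Take $Y=dZ$ with $Z\sim\mathrm{Binomial}(n,1/2)$. Then $U/h=k$ exactly when $Z$ lies in the cell $[\xi(k-\frac12),\xi(k+\frac12))$.

Each cell contains $\lfloor\xi\rfloor$ or $\lceil\xi\rceil$ integers. The number of integers in $J$ consecutive cells is within one of $J\xi$. So, for a fixed large $J$, both sizes occur among any $J$ consecutive cells.

Within a bounded distance of $n/2$ there is therefore a small cell lying between two large ones. At such distances, the ratios of the binomial probabilities tend uniformly to one. For large $n$, the small cell has lower probability than both large cells, and statement 3 fails. ∎

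### A.3 Proof of Theorem 2

The Laurent polynomial $hT$ is a monomial times log-concave polynomials $A$ with $A(0)>0$ and degree at most $h$. It is $h$-interlacing by Lemma 3, so Lemma 1 gives (2).

A non-constant factor $A$ has a positive linear coefficient. It therefore has positive imaginary part when $0<\arg z\le\pi/h$. Hence $T$ has no zeros in the stated sector, and each factor $A$ contributes a number in $[0,\pi)$ to $\Theta(x)$.

Let $r=x^h$ be generic and $z=xe^{i\pi/h}$. An $h$-interlacing $P$ satisfies $P(z)=\sum_t\widehat P(t)z^t$. The angles $\pi t/h$ of the non-zero terms span less than $\pi$, so $P(z)$ has a unique argument between the smallest and largest of them.

For the partial products of $hT$, this is the argument obtained by continuation. That is clear for a monomial. If it holds for $P$, then Lemma 3 places both arguments of $AP$ in $[\pi\tau/h,\pi(\tau+2h-1)/h]$, where $\tau=\tau(P,r)$. This interval is shorter than $2\pi$, so the two arguments agree. Thus, with $\tau=\tau(hT,r)$,
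$$\pi\tau/h\le\Theta(x)\le\pi(\tau+h-1)/h .$$

By (8), $\lceil\tau/h\rceil=\#\{i:\beta_i\ge1/(1+r)\}$. For generic $x>x_k$, this gives $\tau\ge(k-1)h+1$, so $\Theta(x)\ge(k-1)\pi+\pi/h$. For generic $x<x_k$, it gives $\tau\le(k-1)h$, so $\Theta(x)\le k\pi-\pi/h$. Letting $x\to x_k$ proves (3). ∎

### A.4 Proof of Corollary 1

Odlyzko and Richmond (1985) proved that, under the stated hypothesis, there is a $k_0$ such that the $k$-fold convolution is log-concave (strongly unimodal) for all $k\ge k_0$. Take $h_0=2k_0m$.

If $n\ge k_0$, split the measurements into blocks of sizes between $k_0$ and $2k_0-1$, and apply Theorem 2 to the block sums. If $n<k_0$, the range of $Y$ is less than $h$. Then $U/h$ takes at most two adjacent values, and (2) is immediate. ∎

### A.5 Proof of Theorem 3

The variable $U/h$ is a limit in distribution of Bernoulli sums, with non-increasing parameters $\beta_k^{(l)}$. Their variances are at most their means, so tightness and Chebyshev's inequality bound the means by a constant $C$.

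Pass to a subsequence along which $\beta_k^{(l)}\to\beta_k$ for each $k$ and the means tend to some $M$. Since $\beta_k^{(l)}\le C/k$, we have $\sum_{k>K}(\beta_k^{(l)})^2\le C^2/K$. Expanding the logarithms of the factors with $k>K$, and letting first $l$ and then $K$ tend to infinity, gives (4) with $\gamma=M-\sum_k\beta_k\ge0$.

Cumulants add over the factors of (4). All cumulants of a Poisson$(\gamma)$ variable equal $\gamma$. With $w=\beta(1-\beta)\le1/4$, the first four cumulants of a Bernoulli$(\beta)$ variable are $\beta$, $w$, $w(1-2\beta)$ and $w(1-6w)$. This gives the moment formulas and (5).

If $Y=\lceil h/2\rceil-1+B$ with $B\sim\mathrm{Bernoulli}(\beta)$, then $U=hB$. Taking $\beta\to0$ and $\beta=1/2$ shows that the constants are sharp.

Finally, $|B-\beta|\le1$ gives $\operatorname{E}e^{t(B-\beta)}\le1+w(e^{|t|}-1-|t|)$. The centred Poisson variable has cumulant generating function $\gamma(e^t-1-t)\le\gamma(e^{|t|}-1-|t|)$. Replacing $t$ by $ht$ and multiplying over the factors proves (6). ∎

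### A.6 Proof of Corollary 2

For (a), write $Y=\sum_{d\le m}dZ_d$ with independent Poisson variables $Z_d$. Approximate each $Z_d$ by binomial variables, and apply Theorems 1 and 3.

For (b), Theorems 2 and 3 give (4). For $s\ge1$,
$$e^{\gamma(s^h-1)}\le G_U(s)\le s^he^{\theta(s-1)},$$
so $\gamma=0$. Every $\beta_k$ lies in $(0,1)$, because $\Pr(U=0)>0$ and $U$ is unbounded.

The functions $\Theta$ of the binomial approximations converge locally uniformly to
$$\theta x\sin(\pi/h)+\arg\bigl(z^{1-\lceil h/2\rceil}W_h(z)\bigr),\qquad z=xe^{i\pi/h}.$$
The last term has absolute value at most $\pi/2$. Pass to the limit in (3), along the subsequence used in Section A.5. ∎

### A.7 Proof of Corollary 3

Formula (2) follows from Theorem 2 in the first two cases, after splitting binomial variables into Bernoulli variables. It follows from Theorem 1 in the third case. Since $U/n\le m$, at most $m$ of the $\beta_k$ are non-zero. The variance bound follows from $\sum_k\beta_k^2\ge(\sum_k\beta_k)^2/m$. ∎
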